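\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Z}{\mathcal Z}
\newcommand{\none}{\bm\infty}
\numberwithin{equation}{section}

\title{Minimax Estimation of Staggered Difference-in-Differences\\ with an Unknown Exposure Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

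\begin{document}
\maketitle

\begin{abstract}
This paper considers staggered difference-in-differences with network spillovers when the exposure mapping is unknown, so that the researcher cannot tell which units are pure controls.
The mapping may be any rule, common to all units, under which further adoption never removes exposure.
Neighborhoods may have any size, spillovers are bounded and may have either sign, and adoption may be dependent across units.
Suppose that units adopt by the target date with probability at most $p$, and with probability at least $q$ by a date at which a positive share of them is still unexposed.
Under parallel trends, the total effect can be estimated consistently over this class if and only if $p<q$.
A polynomial rate that does not depend on neighborhood size is attainable when $q>2p-p^2$.
When $p$ tends to zero more slowly than any power of the sample size $N$, the minimax error for large neighborhoods is $N^{-\theta+o(1)}$, where $\theta=\min\{1/2,\,1-\log q/\log p\}$.
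The upper bounds rest on a new approximation theorem: all but a share $\epsilon$ of exposure can be detected by $\epsilon^{-O(1)}$ sets of $O(\log(1/\epsilon))$ adopters, while a constant share of units is retained for comparison.
\end{abstract}

\section{Introduction}

A difference-in-differences (DID) design learns the trend in the absence of a policy from units that the policy has not reached.
With spillovers, a unit can be reached without adopting.
Existing methods handle this with an exposure mapping, which declares the units that remain unaffected.
The researcher supplies the mapping, and the resulting guarantees presume that it is correct.

The study of Community Health Centers in \citet{tagawa} shows how much depends on this choice.
A county is classified as exposed when a center has opened within 75 miles.
The estimated total effect on mortality is smaller in magnitude when the radius is 50 miles.
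The radius is only one source of doubt.
Exposure could require several nearby centers, or a particular combination of them.
With $d$ neighbors, the number of such rules is doubly exponential in $d$.
The only units that are unexposed under every rule are those with no adopting neighbor, and these are exponentially rare.

We ask whether the total effect can be estimated without specifying the mapping.
The answer depends on staggering.
An analysis of the final date of a rollout requires that some units still be unexposed at that date.
This overlap condition restricts what the mapping can do at earlier dates.
A rule that involves many adopters responds sharply to the adoption rate, so it cannot matter early in the rollout and still leave pure controls at the end.

Let $p$ be an upper bound on the probability of adoption by the target date, and let $q$ be a lower bound on the probability of adoption by the final date.
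We construct an estimator that is consistent, uniformly over monotone mappings and neighborhood sizes, whenever $p<q$.
Its error decreases polynomially in $N$ when $q>2p-p^2$.
If $p=q$, as at the final date or under simultaneous adoption, no estimator is uniformly consistent once a unit has $(\log N)^4$ adopting neighbors on average.

We also determine the cost of not knowing the mapping.
Define
\begin{align}
\theta=\min\left\{\frac12,\ 1-\frac{\log q}{\log p}\right\}. \label{eq:theta}
\end{align}
With large neighborhoods, no estimator converges with an exponent above $\theta$.
For fixed $p$, our estimator comes within $\log4/\log(1/p)$ of this exponent.
It attains the exponent when $p\to0$ and $p=N^{-o(1)}$.
In that regime, the parametric rate survives up to a factor $N^{o(1)}$ for $p\le q^2$, and the exponent then falls to zero as $p$ approaches $q$.

\subsection*{Related literature}

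The framework and the target effects are those of \citet{tagawa}, which uses exposure mappings in the sense of \citet{aronow}.
\citet{butts}, \citet{fiorini}, and \citet{xu} also develop DID methods in which the exposure states or the unaffected units are supplied by the researcher.
\citet{savje} shows that a misspecified mapping can still define an estimable contrast, which generally differs from the total effect.

Other work replaces a known mapping with a different restriction.
\citet{leung} and \citet{faridani} bound the decay of spillovers with distance, and \citet{cortez} bound the order of interactions in rollout experiments.
\citet{boyarsky} use a rollout to select among a given list of interference models, and \citet{ypark} studies mappings indexed by parameters such as a radius.
We impose none of these restrictions.

The approximation theorem belongs to the study of monotone Boolean functions.
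\citet{friedgut98} approximates a function of bounded total influence to error $\epsilon$ using $2^{O(1/\epsilon)}$ coordinates.
\citet{lifshitz} gives versions that compare two values of the bias, and \citet{biau} applies the result to monotone regression.
\citet{liu} prove the conjecture of \citet{friedgut99} that, at any bias, such a monotone function is close to one generated by sets of bounded size.
\citet{filmus} obtain the optimal size $2^{O(1/\epsilon)}$.
These bounds are too large to give a polynomial rate.
DID needs accuracy on one side only, because discarding valid controls creates no bias.
For this one-sided problem we obtain sets of size $O(\log(1/\epsilon))$.
The theorem of \citet{parkpham} gives an exact one-sided cover, but requires $q/p$ to be of order $\log d$.
Our result allows every ratio $q/p\ge2$.

Several proof techniques are borrowed.
Our count of the generating sets is the minimal fragment argument of \citet{parkpham}, which builds on \citet{alwz}; \citet{lwz} give a related compression result.
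That argument starts from sets of bounded size.
Our new step reduces an arbitrary monotone rule to such sets, using a bound on intersecting families from \citet{frankl}.
The lower bound combines the random monotone rules of \citet{talagrand96} with moment matching as in \citet{wuyang}.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:identification} gives the approximation results, Section~\ref{sec:estimation} defines the estimator, and Section~\ref{sec:inference} states the upper and lower bounds.

\section{Setup}\label{sec:setup}

\subsection{Framework}

There are $N$ units observed at dates $1,\dots,T$.
Unit $i$ adopts permanently at $G_i\in\{2,\dots,T,\infty\}$, where $G_i=\infty$ means that it never adopts.
The potential outcome under adoption profile $\mathbf g$ is $Y_{it}(\mathbf g)$.
We observe $\mathbf G=(G_1,\dots,G_N)$ and $Y_{it}=Y_{it}(\mathbf G)$.
The profile in which nobody adopts is $\none$.

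Each unit has a known ordered list of $d<N$ neighbors $n_1(i),\dots,n_d(i)$, distinct from each other and from $i$.
A position $a\in[d]=\{1,\dots,d\}$ may represent a rank by distance or a displacement on a lattice.
No unit may occupy the same position in more than $N/(\log N)^2$ lists.
We call the lists \emph{balanced} if every map $i\mapsto n_a(i)$ is one-to-one, as on a lattice with periodic boundary.
The positions that have adopted by date $t$ form the set
\begin{align*}
S_{it}=\{a\in[d]:G_{n_a(i)}\le t\}.
\end{align*}
A family of subsets of $[d]$ is \emph{decreasing} if it is closed under taking subsets, and \emph{increasing} if it is closed under taking supersets.

\begin{assumption}[Unknown monotone exposure mapping]\label{as:mapping}
There is a nonrandom decreasing family $\Z$ such that, at every date, $G_i=\infty$ and $S_{it}\in\Z$ imply $Y_{it}=Y_{it}(\none)$.
Every unit with $G_i=\infty$ satisfies $|Y_{it}-Y_{it}(\none)|\le B$.
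\end{assumption}

We call unit $i$ unexposed at $t$ when $S_{it}\in\Z$.
The researcher does not know $\Z$.
The spillover on an exposed unit may depend on the unit, the date, the duration of exposure, and the entire adoption profile.
The substantive restriction is that the rule for zero exposure is monotone and is shared by all units and dates.

\begin{example}[Trigger mappings]
For a family $\A$ of subsets of $[d]$, define
\begin{align*}
\Z(\A)=\{x\subseteq[d]:\text{no }A\in\A\text{ is contained in }x\}.
\end{align*}
We call the members of $\A$ \emph{triggers}.
A unit becomes exposed when every position in some trigger has adopted.
On a lattice, the radius, count, duration, and nearest-adopter mappings of \citet{tagawa} all have triggers of size one.
Every decreasing family has a trigger representation, but it may need exponentially many triggers whose size is proportional to $d$.
\end{example}

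\subsection{Policy effects}

Fix a cohort $g$ and a target date $t=g+l\le T$, with $l\ge0$.
Let $N_g$ and $N_\infty$ count the units in cohort $g$ and the units that never adopt.
Relative to the scenario without adoption, the realized total effect and the realized spillover effect among units that never adopt are
\begin{align*}
\tau^{TE}(g,l)=\frac1{N_g}\sum_{i:G_i=g}\{Y_{it}-Y_{it}(\none)\},\qquad
\tau_\infty^{SP}(g,l)=\frac1{N_\infty}\sum_{i:G_i=\infty}\{Y_{it}-Y_{it}(\none)\}.
\end{align*}
Neither definition refers to the mapping.
Averages over an empty set are set to zero.

\section{Identification}\label{sec:identification}

A comparison with all units that never adopt is biased by $-\tau_\infty^{SP}(g,l)$.
A comparison with units for which $S_{it}=\varnothing$ avoids this bias, but there are typically no such units when $d$ is large.
This section shows that some comparison group is large, nearly free of exposure, and simple to describe.

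\subsection{Identification assumptions}

The constants $B,\sigma>0$ and $c\in(0,1/2]$ are fixed throughout, and $0<p\le q\le1-c$.

\begin{assumption}[No anticipation and parallel trends]\label{as:trends}
For every unit, $Y_{i1}=Y_{i1}(\none)$ and $Y_{it}(\none)-Y_{i1}(\none)=\lambda+e_i$, where $\lambda$ is an unknown constant.
For every $b\in\mathbb R^N$,
\begin{align*}
\E\Big[\exp\Big(\sum_{i=1}^N b_ie_i\Big)\Bigm|\mathbf G\Big]\le\exp(\sigma^2\|b\|^2/2).
\end{align*}
\end{assumption}

Assumption~\ref{as:trends} allows selection on outcome levels and on gains from the policy.
It covers spatially correlated Gaussian errors whose covariance matrix has eigenvalues at most $\sigma^2$.
It conditions on the whole adoption profile, whereas \citet{tagawa} conditions on own adoption, covariates, and the known exposure state.

\begin{assumption}[Staggered adoption]\label{as:adoption}
For every unit, almost surely,
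\begin{gather*}
\Pr(G_i\le t\mid\mathbf G_{-i})\le p,\qquad q\le\Pr(G_i\le T\mid\mathbf G_{-i})\le1-c,\\
\Pr(G_i=g\mid\mathbf G_{-i})\ge cp.
\end{gather*}
\end{assumption}

Within these bounds, the adoption probabilities may be unknown, may differ across units, and may depend on regional shocks or on the adoption of other units.

\begin{assumption}[Overlap at the final date]\label{as:overlap}
$N^{-1}\sum_{i=1}^N\Pr(S_{iT}\in\Z)\ge c$.
\end{assumption}

The overlap condition in \citet{tagawa} implies this restriction when the total effect relative to no adoption is among the targets at date $T$.
Assumption~\ref{as:overlap} states that unexposed units exist and does not say which units they are.

\subsection{Identification results}

Let $\mu_s$ be the law of a random set that includes each element independently with probability $s$.
Call a random set $S\subseteq[d]$ \emph{$p$-bounded} if $\Pr(a\in S\mid S\setminus\{a\})\le p$ almost surely for every $a$.
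Under Assumptions~\ref{as:adoption} and \ref{as:overlap}, each $S_{it}$ is $p$-bounded and $\mu_q(\Z)\ge c$; see Appendix~\ref{app:identification}.

\begin{theorem}[Approximation by few small triggers]\label{thm:triggers}
Let $\Z$ be any decreasing family, let $0<p<s_1<1$ and $0<s_2<1$, and let $w\ge0$ be an integer.
There is a random family $\A$ of sets of size at most $w$ with the following properties.
\begin{enumerate}
\item[(i)] For every $p$-bounded $S$ independent of $\A$, $\Pr\{S\in\Z(\A)\setminus\Z\}\le(p/s_1)^{w+1}$.
\item[(ii)] For every $z>0$, $\E\sum_{A\in\A}z^{|A|}\le(1+z/s_2)^w$.
\item[(iii)] If $u,v\in(0,1)$ and $(1-u)(1-s_1)(1-s_2)\ge1-v$, then $\E\,\mu_u(\Z(\A))\ge\mu_v(\Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:identification}.
\end{proof}

Part (i) bounds the probability that an exposed unit is classified as unexposed.
Part (ii) with $z=1$ bounds the number of triggers.
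Part (iii) ensures that comparison units remain.
None of the bounds involves $d$.

\begin{cor}[A simple comparison group]\label{cor:simple}
Suppose Assumptions~\ref{as:mapping}, \ref{as:adoption}, and \ref{as:overlap} hold with $q>2p-p^2$.
There is a constant $C=C(p,q,c)$ such that, for every $\epsilon\in(0,1/2)$, some nonrandom family $\A$ of at most $\epsilon^{-C}$ triggers, each of size at most $C\log(1/\epsilon)$, satisfies
\begin{align*}
\frac1N\sum_{i=1}^N\Pr\{S_{it}\in\Z(\A)\}\ge\frac c2,\qquad
\frac1N\sum_{i=1}^N\Pr\{S_{it}\in\Z(\A)\setminus\Z\}\le\epsilon.
\end{align*}
\end{cor}

\begin{proof}
See Appendix~\ref{app:identification}.
\end{proof}

The condition $q>2p-p^2$ is equivalent to $-\log(1-q)>-2\log(1-p)$.
It says that the cumulative adoption hazard more than doubles after the target date.
For smaller gaps we use the following qualitative consequence of \citet{friedgut98}.

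\begin{prop}[Approximation by finitely many positions]\label{prop:junta}
For $0<p<u<1$ and $c',\epsilon\in(0,1)$, there is an integer $M_0$ with the following property.
For every $d$ and every decreasing $\Z'$ with $\mu_u(\Z')\ge c'$, some decreasing family $\J$ that depends on at most $M_0$ positions satisfies $\mu_p(\J)\ge c'/2$ and $\Pr(S\in\J\setminus\Z')\le\epsilon$ for every $p$-bounded $S$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:identification}.
\end{proof}

\section{Estimation}\label{sec:estimation}

The estimator searches over comparison groups of the forms obtained in Section~\ref{sec:identification}.

\subsection{Candidate comparison groups}

Let $M=\lfloor\log_2\log N\rfloor$, $\eta=c^3/128$, and $N_A=|\{i:A\subseteq S_{it}\}|$.
Given a tuning parameter $K\ge1$, a pair $(\J,\A)$ is a \emph{candidate} if the following conditions hold.
\begin{enumerate}
\item[(a)] $\J$ is decreasing, depends on at most $M$ positions, and has $\mu_p(\J)\ge c/4$.
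\item[(b)] The members of $\A$ have size at most $(\log N)^2$, and $\sum_{A\in\A}\sqrt{N_A/N}\le K$.
\item[(c)] At most $\eta N$ units have $S_{it}\in\J\setminus\Z(\A)$.
\end{enumerate}
The comparison group of a candidate is
\begin{align*}
U=\{i:G_i=\infty,\ S_{it}\in\J\cap\Z(\A)\}.
\end{align*}
Let $\mathcal U$ collect these groups.
It depends on the data only through $\mathbf G$, and it contains the group of all units that never adopt.

\subsection{The estimator}

Write $\Delta Y_{it}=Y_{it}-Y_{i1}$, and let $\overline{\Delta Y}(U)$ be its average over $i\in U$.
Define
\begin{align*}
\widehat\lambda&=\min_{U\in\mathcal U}\ \max_{U'\in\mathcal U}\ \overline{\Delta Y}(U\cap U'),\\
\widehat\tau^{TE}(g,l)&=\overline{\Delta Y}(\{i:G_i=g\})-\widehat\lambda,\\
\widehat\tau_\infty^{SP}(g,l)&=\overline{\Delta Y}(\{i:G_i=\infty\})-\widehat\lambda.
\end{align*}
The first formula is modeled on the min--max formula of isotonic regression \citep{ayer}.
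Conditions (a) and (c) make any two groups overlap substantially.
A group with little exposure then bounds $\widehat\lambda$ from above when used as $U$ and from below when used as $U'$.
No restriction on the sign of spillovers is needed.

\begin{prop}[Error bound]\label{prop:oracle}
Suppose Assumptions~\ref{as:mapping}, \ref{as:trends}, and \ref{as:adoption} hold and $Np\to\infty$.
With probability $1-o(1)$, uniformly over the model and $K\ge1$, both effect estimators have absolute error at most
\begin{align*}
C\left\{\frac{K(\log N)^3}{\sqrt N}+\sqrt{\frac{\log N}{Np}}+\min_{U\in\mathcal U}\frac{|\{i\in U:S_{it}\notin\Z\}|}{N}\right\},
\end{align*}
where $C$ depends only on $(c,B,\sigma)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

\section{Inference}\label{sec:inference}

Fix $\alpha\in(0,1/2)$.
For given lists and given $(p,q)$, let $\mathcal M_N$ contain all models that satisfy Assumptions~\ref{as:mapping} and \ref{as:trends}--\ref{as:overlap}.
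We take $t<T$ whenever $p<q$, so that $\mathcal M_N$ is nonempty.
Define the minimax error
\begin{align*}
R_N=\inf\Big\{R:\ \sup_{\mathcal M_N}\Pr\big(|\widehat\tau-\tau^{TE}(g,l)|>R\big)\le\alpha\ \text{ for some estimator }\widehat\tau\Big\}.
\end{align*}
Estimators may use the entire panel.
Thus $R_N$ is the smallest half-length of a fixed-length confidence interval that is valid for every mapping in the class.
The exponent $\theta$ is defined in \eqref{eq:theta}.

\subsection{Upper bounds}

\begin{theorem}[Attainable rates]\label{thm:upper}
The following statements hold for every sequence of lists, with any $d<N$.
\begin{enumerate}
\item[(i)] If $p<q$ are fixed, then $R_N\to0$.
\item[(ii)] If $p$ and $q$ are fixed and $q>2p-p^2$, then $R_N=O(N^{-\kappa}(\log N)^4)$, where $\kappa=\kappa(p,q)$ is positive and $\kappa\ge\theta-\log4/\log(1/p)$.
\item[(iii)] If $p\to0$ and $p=N^{-o(1)}$, then $R_N\le N^{-\theta+o(1)}$ for every sequence $q\in[p,1-c]$.
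\end{enumerate}
The estimator of Section~\ref{sec:estimation} attains these bounds with a value of $K$ that depends only on $(N,p,q,c,\alpha)$.
The same bounds hold for the error of $\widehat\tau_\infty^{SP}(g,l)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Lower bounds and the minimax rate}

\begin{theorem}[Unattainable rates]\label{thm:lower}
Suppose the lists are balanced, $dp\ge(\log N)^4$, and $p=N^{-o(1)}$, which includes fixed $p$.
Then $R_N\ge N^{-\theta-o(1)}$.
If $p=q$, then $\liminf_N R_N>0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof uses independent adoption dates with a known law, independent errors, and spillovers of one sign.
Imposing these restrictions would therefore not improve the exponent.
The two theorems give the main conclusion.

\begin{cor}[Minimax rate]
Suppose the lists are balanced and $dp\ge(\log N)^4$.
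For fixed $p\le q$, $R_N\to0$ if and only if $p<q$.
If $p\to0$ and $p=N^{-o(1)}$, then
\begin{align*}
R_N=N^{-\min\{1/2,\ 1-\log q/\log p\}+o(1)}.
\end{align*}
\end{cor}

The exponent has a direct interpretation.
A trigger of size $m=\log N/\log(1/p)$ is completed for about one unit at the target date, so its effect resembles noise.
Overlap permits about $q^{-m}$ such triggers.
Together they expose a share $(p/q)^m=N^{-(1-\log q/\log p)}$ of the units.
Theorem~\ref{thm:triggers} is what shows that no other monotone mapping is substantially harder.

\begin{remark}
The estimator does not use outcomes after the target date.
Later cohorts help because pure controls are assumed to remain after those cohorts adopt.
Assumption~\ref{as:overlap} must be defended on substantive grounds, since it cannot be read from the adoption data when $\Z$ is unknown.
\end{remark}

\section{Conclusion}

In a staggered design, overlap at a later date can take the place of a specified exposure mapping.
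The total effect is consistently estimable for every common monotone mapping when $p<q$, and at a polynomial rate once the cumulative adoption hazard more than doubles.
Without later adoption, uniformly consistent estimation is impossible in large neighborhoods.
When early adoption is rare, the minimax exponent is $\min\{1/2,\,1-\log q/\log p\}$.

Some questions remain open.
For fixed $p$, the upper and lower exponents may differ by up to $\log4/\log(1/p)$.
For $p<q\le2p-p^2$, we prove consistency and do not know whether a polynomial rate is attainable.
The estimator requires a combinatorial search and its constants are not optimized, so the results describe what the data can reveal and do not yet provide a practical procedure.

\appendix

\section{Identification proofs}\label{app:identification}

We first record two couplings.
Revealing the coordinates of a $p$-bounded set one at a time shows that it can be realized as a subset of a set with law $\mu_p$.
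The same is true of the remaining coordinates after conditioning on any of them.
In particular, $\Pr(A\subseteq S)\le p^{|A|}$.
Each $S_{it}$ is $p$-bounded by Assumption~\ref{as:adoption} and iterated expectations.

Next, generate $G_1,\dots,G_N$ in order by applying their conditional quantile functions to independent uniform variables $V_1,\dots,V_N$.
Assumption~\ref{as:adoption} gives
\begin{align}
G_i\le t\ \Rightarrow\ V_i\le p,\qquad V_i\le q\ \Rightarrow\ G_i\le T,\qquad V_i>1-c\ \Rightarrow\ G_i=\infty. \label{eq:coupling}
\end{align}
Thus $S_{iT}$ contains a set with law $\mu_q$, and Assumption~\ref{as:overlap} implies $\mu_q(\Z)\ge c$.

The following lemma is the random walk bound of \citet{frankl} for product measures.
We include a proof by the induction method of \citet{talagrand95}.

\begin{lemma}[Intersecting families]\label{lem:intersect}
Let $0<\gamma<1$ and $\pi=\gamma/(1+\gamma)$.
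Let $\mathcal I$ be an increasing family of subsets of a finite set in which any two members, equal or not, share at least $j$ elements.
Then $\mu_\pi(\mathcal I)\le\gamma^j$.
\end{lemma}

\begin{proof}
For an arbitrary nonempty increasing family $\mathcal I$, let $\phi_{\mathcal I}(y)=\min_{y'\in\mathcal I}|y\cap y'|$.
We show by induction on the size of the ground set that
\begin{align}
\mu_\pi(\mathcal I)\int\gamma^{-2\phi_{\mathcal I}}\,d\mu_\pi\le1. \label{eq:induction}
\end{align}
This is immediate for an empty ground set.
Otherwise, fix an element $a$.
Let $\mathcal I_0\subseteq\mathcal I_1$ be the sections of $\mathcal I$ with $a$ absent and present, and put $v=\mu_\pi(\mathcal I_0)/\mu_\pi(\mathcal I_1)\in[0,1]$.
For $y$ not containing $a$,
\begin{align*}
\phi_{\mathcal I}(y)=\phi_{\mathcal I_1}(y),\qquad
\phi_{\mathcal I}(y\cup\{a\})=\min\{\phi_{\mathcal I_0}(y),\ 1+\phi_{\mathcal I_1}(y)\},
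\end{align*}
where $\phi_{\mathcal I_0}=\infty$ if $\mathcal I_0$ is empty.
By the induction hypothesis, the left side of \eqref{eq:induction} is at most
\begin{align*}
\{\pi+(1-\pi)v\}\{1-\pi+\pi\min(v^{-1},\gamma^{-2})\}.
\end{align*}
On $[\gamma^2,1]$ this equals $2\pi(1-\pi)+\pi^2/v+(1-\pi)^2v$, which is convex in $v$ and equals one at both endpoints.
On $[0,\gamma^2]$ it increases in $v$.
This proves \eqref{eq:induction}.
Under the intersection condition, $\phi_{\mathcal I}\ge j$ on $\mathcal I$, so $\mu_\pi(\mathcal I)^2\gamma^{-2j}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triggers}]
Draw $W_1\sim\mu_{s_1}$ and $W_2\sim\mu_{s_2}$ independently.
Define
\begin{align*}
\mathcal Q=\{Q\subseteq[d]:|Q|\le w,\ Q\cup W_1\notin\Z\},
\end{align*}
and let $\A$ consist of the inclusion-minimal members of $\{Q\setminus W_2:Q\in\mathcal Q\}$.

\emph{Part (i).}
A set that contains a member of $\mathcal Q$ contains a member of $\A$.
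It therefore suffices to bound the probability of the event that $S\notin\Z$ and $S$ contains no member of $\mathcal Q$.
Condition on $I=S\cap W_1$ and on the symmetric difference $D=S\triangle W_1$.
The pair $(S,W_1)$ is then determined by $y=S\setminus W_1\subseteq D$ through
\begin{align*}
S=I\cup y,\qquad W_1=I\cup(D\setminus y).
\end{align*}
The conditional probability of $y$ is proportional to $\Pr(S=I\cup y)\{(1-s_1)/s_1\}^{|y|}$.
Since $S$ is $p$-bounded, adding one element to $y$ multiplies this quantity by at most
\begin{align*}
\frac{p(1-s_1)}{(1-p)s_1}\le\gamma\equiv\frac p{s_1}.
\end{align*}
Hence $y$ is conditionally $\pi$-bounded, with $\pi=\gamma/(1+\gamma)$.

Suppose the event occurs at both $y$ and $y'$.
At $y$, the set $Q=y\cap y'$ is contained in $S$, and
\begin{align*}
Q\cup W_1=(y\cap y')\cup I\cup(D\setminus y)\supseteq I\cup y'.
\end{align*}
Because $I\cup y'\notin\Z$ and $\Z$ is decreasing, $Q\cup W_1\notin\Z$.
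But $S$ contains no member of $\mathcal Q$, so $|y\cap y'|\ge w+1$.
The values of $y$ at which the event occurs, together with their supersets in $D$, thus satisfy Lemma~\ref{lem:intersect} with $j=w+1$.
By domination, the event has conditional probability at most $\gamma^{w+1}$.

\emph{Part (ii).}
Fix $W_1$, and hence $\mathcal Q$.
For every set $x$ that contains a member of $\mathcal Q$, fix one such member $Q(x)$.
Let $A\in\A$ and $x=A\cup W_2$.
Then $Q(x)$ is defined and $Q(x)\setminus W_2\subseteq A$.
Minimality of $A$ gives equality, so $A\subseteq Q(x)$.
The sets $A$ and $W_2$ are disjoint.
Therefore $(x,A)$ determines $W_2$, and $\mu_{s_2}(\{W_2\})\le s_2^{-|A|}\mu_{s_2}(\{x\})$.
Summing over the sets $x$ for which $Q(x)$ is defined,
\begin{align*}
\E\Big[\sum_{A\in\A}z^{|A|}\Bigm|W_1\Big]\le\sum_x\mu_{s_2}(\{x\})\sum_{A\subseteq Q(x)}(z/s_2)^{|A|}\le(1+z/s_2)^w.
\end{align*}

\emph{Part (iii).}
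If $x$ contains a member of $\A$, then $x\cup W_1\cup W_2\notin\Z$.
For an independent $x\sim\mu_u$, this union has law $\mu_{v'}$ with $v'\le v$.
Hence $\E\,\mu_u(\Z(\A))\ge\mu_{v'}(\Z)\ge\mu_v(\Z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Since $(1-p)^2>1-q$, we can choose $u,s_1,s_2\in(0,1)$ with
\begin{align}
u>p,\qquad s_1>p,\qquad(1-u)(1-s_1)(1-s_2)\ge1-q. \label{eq:rates}
\end{align}
Theorem~\ref{thm:triggers}(iii) with $v=q$ shows that $\mu_u(\Z(\A))\ge c/2$ with probability at least $c/2$.
Markov's inequality, applied to parts (i) and (ii) with the factor $5/c$, excludes probability at most $2c/5$.
For any given $z$ and $w$, some realization of $\A$ therefore satisfies
\begin{equation}\label{eq:realization}
\begin{gathered}
\mu_u(\Z(\A))\ge\frac c2,\qquad \sum_{A\in\A}z^{|A|}\le\frac5c\Big(1+\frac z{s_2}\Big)^w,\\
\frac1N\sum_{i=1}^N\Pr\{S_{it}\in\Z(\A)\setminus\Z\}\le\frac5c\Big(\frac p{s_1}\Big)^{w+1}.
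\end{gathered}
\end{equation}
Take $z=1$ and the smallest $w$ for which the last bound is at most $\epsilon$.
Domination gives $\Pr\{S_{it}\in\Z(\A)\}\ge\mu_u(\Z(\A))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:junta}]
We use the theorem of \citet{friedgut98} in the following form, in which Russo's formula expresses total influence as a derivative.
For all $\delta,C_1,\epsilon'>0$ there is $M_0$ such that, if $s\in[\delta,1-\delta]$ and a decreasing family $\Z'$ has $|\partial_s\mu_s(\Z')|\le C_1$, then $\Z'$ differs on a set of $\mu_s$-measure at most $\epsilon'$ from a family that depends on at most $M_0$ positions.

The mean value theorem gives $s\in[p,u]$ with $|\partial_s\mu_s(\Z')|\le1/(u-p)$.
Apply the result with $\epsilon'=c'\epsilon/2$, and let $J$ be the set of positions obtained.
Let $\psi(x)$ be the conditional probability under $\mu_s$ of lying outside $\Z'$, given the coordinates $x\cap J$.
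The function $\psi$ is increasing, and
\begin{align*}
\int\psi(1-\psi)\,d\mu_s\le\int\min(\psi,1-\psi)\,d\mu_s\le\epsilon'.
\end{align*}
Set $\J=\{x:\psi(x)\le\epsilon\}$.
Then $\mu_s(\Z'\setminus\J)=\int(1-\psi)\1\{\psi>\epsilon\}\,d\mu_s\le c'/2$.
Since $\mu_s(\Z')\ge c'$, we obtain $\mu_p(\J)\ge\mu_s(\J)\ge c'/2$.
For a $p$-bounded $S$, conditional domination gives $\Pr(S\notin\Z'\mid S\cap J)\le\psi(S)$, which is at most $\epsilon$ when $S\in\J$.
\end{proof}

\section{Estimation details}\label{app:estimation}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
In this proof, $C$ denotes constants that depend only on $(c,B,\sigma)$.
At most $N^M2^{2^M}\le N^{M+1}$ families satisfy condition (a).

\emph{Sizes of the intersections.}
Use the coupling \eqref{eq:coupling} and put $S_i^*=\{a:V_{n_a(i)}\le p\}$, so that $S_{it}\subseteq S_i^*$.
For $\J$ and $\J'$ satisfying (a), the set
\begin{align*}
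U_0=\{i:G_i=\infty,\ S_{it}\in\J\cap\J'\}
\end{align*}
has at least $X=\sum_i\1\{V_i>1-c,\ S_i^*\in\J\cap\J'\}$ elements.
Harris's inequality states that decreasing events are nonnegatively correlated under a product measure.
Hence $\E X\ge Nc(c/4)^2=8\eta N$.

Let $r_j$ be the number of summands of $X$ that involve $V_j$.
Then $\sum_jr_j\le(2M+1)N$, and the restriction on the lists gives $\max_jr_j\le(2M+1)N/(\log N)^2$.
The bounded differences inequality yields
\begin{align*}
\Pr(X<4\eta N)\le\exp\left\{-\frac{2(4\eta N)^2}{\sum_jr_j^2}\right\}\le\exp\left\{-\frac{32\eta^2(\log N)^2}{(2M+1)^2}\right\}.
\end{align*}
The last expression is $o(N^{-2M-2})$.
By a union bound and condition (c), with probability $1-o(1)$,
\begin{align}
|U\cap U'|\ge2\eta N\quad\text{for all }U,U'\in\mathcal U. \label{eq:size}
\end{align}

\emph{Sums of the errors.}
Condition on $\mathbf G$ and consider two candidates $(\J,\A)$ and $(\J',\A')$.
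Triggers with $N_A=0$ have no effect on the groups.
Assign each other trigger in $\A\cup\A'$ the level $j\in\{0,\dots,\lfloor\log_4N\rfloor\}$ for which $4^{-j-1}<N_A/N\le4^{-j}$.
Let $L_j$ contain the units in $U_0$ for which $S_{it}$ includes a trigger of level $j$ and none of lower level.
The sets $L_j$ are disjoint, and $U\cap U'=U_0\setminus\bigcup_jL_j$.

By (b), at most $4K2^j$ triggers have level at most $j$, and
\begin{align*}
|L_j|\le\sum_{A\text{ of level }j}N_A\le N2^{-j}\sum_{A\in\A\cup\A'}\sqrt{N_A/N}\le2KN2^{-j}.
\end{align*}
There are at most $\exp\{(\log N)^3\}$ sets of positions of size at most $(\log N)^2$.
The set $L_j$ is determined by $\J$, $\J'$, and the triggers of level at most $j$.
As the candidates vary, it therefore takes at most $\exp\{CK2^j(\log N)^3\}$ values.

For a fixed set $L$ and $h>0$, Assumption~\ref{as:trends} gives
\begin{align}
\Pr\Big(\Big|\sum_{i\in L}e_i\Big|>\sigma\sqrt{2|L|h}\Bigm|\mathbf G\Big)\le2e^{-h}. \label{eq:tail}
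\end{align}
Take $h$ to be a sufficiently large multiple of $K2^j(\log N)^3$.
With probability $1-o(1)$, every possible $L_j$, at every level, has an error sum at most $CK\sqrt N(\log N)^{3/2}$ in absolute value.
The same bound holds for the at most $N^{2M+2}$ possible sets $U_0$.
Adding over the levels gives
\begin{align}
\max_{U,U'\in\mathcal U}\Big|\sum_{i\in U\cap U'}e_i\Big|\le CK\sqrt N(\log N)^3. \label{eq:noise}
\end{align}

\emph{Conclusion.}
Let $U^*\in\mathcal U$ contain $m^*$ exposed units.
By Assumption~\ref{as:mapping}, \eqref{eq:size}, and \eqref{eq:noise}, every $U\in\mathcal U$ satisfies
\begin{align*}
|\overline{\Delta Y}(U^*\cap U)-\lambda|\le\frac{Bm^*+CK\sqrt N(\log N)^3}{2\eta N}.
\end{align*}
The same bound holds for $|\widehat\lambda-\lambda|$, because
\begin{align*}
\min_{U\in\mathcal U}\overline{\Delta Y}(U\cap U^*)\le\widehat\lambda\le\max_{U'\in\mathcal U}\overline{\Delta Y}(U^*\cap U').
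\end{align*}
Finally, $\widehat\tau^{TE}(g,l)-\tau^{TE}(g,l)=\bar e_g+\lambda-\widehat\lambda$, where $\bar e_g$ is the mean error in cohort $g$.
The count $N_g$ dominates a binomial variable with parameters $(N,cp)$, so $N_g\ge cNp/2$ with probability $1-o(1)$.
Inequality \eqref{eq:tail} with $h=\log N$ then bounds $\bar e_g$.
The argument for $\widehat\tau_\infty^{SP}(g,l)$ is the same, with $N_\infty\ge2\eta N$.
\end{proof}

\section{Inference details and proofs}

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part (i).}
Take $K=1$ and fix $\epsilon\in(0,1)$.
Apply Proposition~\ref{prop:junta} to $\Z$ with $u=q$ and $c'=c$.
Since $M\to\infty$, the pair $(\J,\varnothing)$ is a candidate for all large $N$.
Its group contains at most $2\epsilon N/\alpha$ exposed units with probability at least $1-\alpha/2$.
Proposition~\ref{prop:oracle} gives $\limsup_N R_N\le2C\epsilon/\alpha$, and $\epsilon$ is arbitrary.

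\emph{Tuning for parts (ii) and (iii).}
Given $s_1>p$ and $s_2>0$, define
\begin{gather*}
\Lambda=\frac{s_1}p\Big(1+\frac{\sqrt p}{s_2}\Big),\qquad \kappa=\frac{\log(s_1/p)}{2\log\Lambda}\in(0,1/2),\\
w=\Big\lfloor\frac{\log N}{2\log\Lambda}\Big\rfloor,\qquad K=\Big(1+\frac{\sqrt p}{s_2}\Big)^w\log N.
\end{gather*}
These choices satisfy
\begin{align}
(p/s_1)^{w+1}\le N^{-\kappa},\qquad K/\sqrt N\le N^{-\kappa}\log N. \label{eq:balance}
\end{align}
Let $L=\log\max\{q/p,p^{-1/2}\}$, so that $\theta=\log(q/p)/(2L)$ and $2L\ge\log(1/p)$.
If $s_1=s_2=q/(3j)>p$ for an integer $j\ge1$, then $\Lambda=s_1/p+p^{-1/2}\le\frac43e^L$.
Consequently,
\begin{align}
\kappa\ge\frac{\log(q/p)-\log(3j)}{2\{L+\log(4/3)\}}\ge\frac{\log(q/p)-\log(4j)}{2L}\ge\theta-\frac{\log(4j)}{\log(1/p)}. \label{eq:kappa}
\end{align}
We also use $\E\sqrt{N_A/N}\le p^{|A|/2}$, which follows from Jensen's inequality.

\emph{Part (ii).}
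If $q>3p$, take $u=s_1=s_2=q/3$.
Then \eqref{eq:rates} holds, and \eqref{eq:kappa} with $j=1$ gives the stated bound on $\kappa$.
If $q\le3p$, take any solution of \eqref{eq:rates}.
The stated bound then holds because $\theta\le\log3/\log(1/p)$ and $\kappa>0$.

Fix $\A$ satisfying \eqref{eq:realization} with $z=\sqrt p$.
Apply Proposition~\ref{prop:junta} to $\Z(\A)$ with $c'=c/2$ and $\epsilon=\alpha\eta/4$, and let $\J$ be the resulting family.
For large $N$, condition (a) holds and $w\le(\log N)^2$.
By Markov's inequality, (b) fails with probability $O(1/\log N)$ and (c) fails with probability at most $\alpha/4$.
The group of $(\J,\A)$ contains more than $N^{1-\kappa}\log N$ exposed units with probability $O(1/\log N)$.
Proposition~\ref{prop:oracle} and \eqref{eq:balance} give the result.

\emph{Part (iii).}
Fix an integer $j$ with $c^{1/j}\ge1-\alpha\eta/4$.
Along indices with $q\le6jp$ we have $\theta=o(1)$.
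Proposition~\ref{prop:oracle} with $K=1$ then gives a bounded error, which suffices.

Otherwise, take $s_1=s_2=q/(3j)>2p$, so that $w\le\log N$.
The union of $j$ independent sets with law $\mu_{q/j}$ lies in $\Z$ with probability at least $\mu_q(\Z)$.
It does so only if all $j$ sets lie in $\Z$.
Hence $\mu_{q/j}(\Z)\ge c^{1/j}$.
Draw $\A$ from Theorem~\ref{thm:triggers} independently of the data, and let $\J$ contain all subsets of $[d]$.
Part (iii) of that theorem, with $u=p$ and $v=q/j$, gives $\Pr\{S_{it}\notin\Z(\A)\}\le\alpha\eta/4$.
The three applications of Markov's inequality in part (ii) remain valid under the joint law of $\A$ and the data.
With probability at least $1-\alpha/4-o(1)$, some group in $\mathcal U$ therefore has at most $N^{1-\kappa}\log N$ exposed units.
Now \eqref{eq:kappa} gives $\kappa\ge\theta-o(1)$, and $\sqrt{\log N/(Np)}=N^{-1/2+o(1)}$.
Proposition~\ref{prop:oracle} completes the proof.
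\end{proof}

\subsection{Lower bounds}\label{app:lower}

Let the adoption dates be independent, with probabilities $p$, $q-p$, and $1-q$ on $g$, $T$, and $\infty$.
This law satisfies Assumption~\ref{as:adoption}, and Assumption~\ref{as:overlap} becomes $\mu_q(\Z)\ge c$.
Put $\xi=(1/2-\alpha)/4$.

For integers $2\le m\le d$ and $k\ge1$, call a set of $m$ positions \emph{crowded} if it is contained in $S_{it}$ for more than $k$ units.
Let $F=\binom dmp^m$, and let $F_i$ count the subsets of $S_{it}$ of size $m$ that are not crowded.
Let $\mathcal E$ be the event that $F_i\ge F/8$ for every $i$.

\begin{lemma}[Indistinguishable trends]\label{lem:lower}
If $\Pr(\mathcal E)\to1$ and $Np\to\infty$, then, for all large $N$,
\begin{align*}
R_N\ge c_2k^{-2}(p/q)^m-C_2(Np)^{-1/2},
\end{align*}
where $c_2,C_2>0$ depend only on $(B,\sigma,\alpha)$.
\end{lemma}

\begin{proof}
Markov's inequality for polynomials states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ when $f$ has degree at most $k$.
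By the Hahn--Banach and Riesz theorems, some signed measure on $[0,1]$ with total variation at most $2k^2$ integrates every such $f$ to $f'(0)$.
Divide its positive and negative parts by $2k^2$ to obtain $\omega_1$ and $\omega_0$.
These measures have mass at most one and equal moments of orders $2,\dots,k$.
Their first moments satisfy $\bar v_1-\bar v_0=1/(2k^2)$.

We define a prior over models for each $j\in\{0,1\}$.
Let $\beta=\xi/\{\binom dmq^m\}$.
Independently of $\mathbf G$, draw a Poisson process $\Pi$ of pairs $(A,v)$, with intensity $\beta\,\omega_j(dv)$ for each set $A$ of $m$ positions.
Let $\Z=\Z(\A)$, where $\A$ contains the sets that appear in $\Pi$.
Since $\E\{1-\mu_q(\Z)\}\le\xi$ and $c\le1/2$, overlap fails with prior probability at most $2\xi$.

Set $b=\min(B,\sigma)$, $b_i=\min\{1,F/(8F_i)\}$, and $\pi_j=\frac12\exp(\beta F\bar v_j/8)$.
We have $\pi_j<1$ because $\beta F=\xi(p/q)^m\le1$.
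Let $\zeta_1,\dots,\zeta_N$ be uniform on $[0,1]$ and independent of each other and of $(\mathbf G,\Pi)$.
Define
\begin{align*}
Y_{it}=b\,\1\Big\{\zeta_i\le\pi_j\prod_{(A,v)\in\Pi:\ A\subseteq S_{it},\ A\text{ not crowded}}(1-b_iv)\Big\},
\end{align*}
and set the outcomes at all other dates to zero.
The same formula defines the potential outcomes under any other adoption profile.
In particular, $Y_{it}(\none)=b\,\1\{\zeta_i\le\pi_j\}$.
For every $\Pi$, Assumptions~\ref{as:mapping} and \ref{as:trends} hold with $\lambda=b\pi_j$.

For a set $I$ of units, the generating functional of the Poisson process gives
\begin{align*}
&\Pr(Y_{it}=b\text{ for all }i\in I\mid\mathbf G)\\
&\qquad=\pi_j^{|I|}\exp\bigg[\beta\sum_{A\text{ not crowded}}\int\Big\{\prod_{i\in I:\,A\subseteq S_{it}}(1-b_iv)-1\Big\}\,\omega_j(dv)\bigg].
\end{align*}
Each integrand is a polynomial in $v$ of degree at most $k$ with no constant term.
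On $\mathcal E$, the linear terms contribute $-\beta\bar v_j\sum_{i\in I}b_iF_i=-|I|\beta F\bar v_j/8$ to the exponent.
This cancels the dependence of $\pi_j^{|I|}$ on $j$.
The other terms do not depend on $j$, by the matching of moments.
These probabilities determine the conditional law of the outcomes.
The two marginal laws of the data are therefore within total variation distance $1-\Pr(\mathcal E)=o(1)$, although the trends differ by
\begin{align*}
b(\pi_1-\pi_0)\ge\frac{b\,\xi\,(p/q)^m}{32k^2}.
\end{align*}

Suppose $\widehat\tau$ has error at most $R$ with probability at least $1-\alpha$ throughout $\mathcal M_N$.
Put $\widetilde\lambda=\overline{\Delta Y}(\{i:G_i=g\})-\widehat\tau$, so that $\widetilde\lambda-\lambda=\tau^{TE}(g,l)-\widehat\tau+\bar e_g$ when $N_g>0$.
By \eqref{eq:tail}, $|\bar e_g|\le C_2(Np)^{-1/2}$ with probability at least $1-\xi-o(1)$.
Under prior $j$, it follows that
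\begin{align*}
\Pr\{|\widetilde\lambda-b\pi_j|\le R+C_2(Np)^{-1/2}\}\ge1-\alpha-3\xi-o(1)=\frac12+\xi-o(1).
\end{align*}
The events for $j=0$ and $j=1$ must then intersect for large $N$.
Hence $2R+2C_2(Np)^{-1/2}\ge b(\pi_1-\pi_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=\log N/\log(1/p)$, which diverges and is $O(\log N)$.
We use two choices of $m$, both of order $\rho$.
Since $dp\ge(\log N)^4$, we have $2m^2\le dp$ for large $N$.
Chernoff's bound shows that every unit has $|S_{it}|\ge dp\{1-1/(2m)\}$, except on an event of probability at most $N\exp\{-dp/(8m^2)\}=o(1)$.
Outside that event,
\begin{align*}
\binom{|S_{it}|}m\ge\frac{(dp)^m(1-1/m)^m}{m!}\ge\frac F4.
\end{align*}
To verify $\Pr(\mathcal E)\to1$, it therefore suffices to show that at most $F/8$ sets are crowded with probability tending to one.
Write $n_A(i)=\{n_a(i):a\in A\}$.

\emph{The exponent.}
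Take $m=\lceil\rho\rceil+1$ and $k=m^4$.
With balanced lists, $n_A(i)$ meets $n_A(i')$ for at most $m^2$ units $i'$, including $i$ itself.
If $A$ is crowded, greedy selection gives $m^2$ units whose sets $n_A(i)$ are disjoint and have fully adopted by $t$.
This has probability at most
\begin{align*}
(Np^m)^{m^2}\le p^{m^2}=N^{-m^2/\rho}\le N^{-m-1}.
\end{align*}
There are at most $N^m$ sets $A$, so none is crowded with probability at least $1-1/N$.
Since $(p/q)^\rho=N^{-(1-\log q/\log p)}$ and $p=N^{-o(1)}$, Lemma~\ref{lem:lower} gives
\begin{align}
R_N\ge N^{-(1-\log q/\log p)-o(1)}-N^{-1/2+o(1)}. \label{eq:lower}
\end{align}

Consider also two models without spillovers and with independent Gaussian errors of variance $\sigma^2$.
In one, adoption has no effect.
In the other, it raises the outcome of cohort $g$ at date $t$ by $\xi\sigma/\sqrt N$.
Their total variation distance is at most $\xi/2$, so $R_N\ge\xi\sigma/(2\sqrt N)$ for large $N$.
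For any $\delta>0$, use \eqref{eq:lower} when $\theta\le1/2-\delta$ and this bound otherwise.
Letting $\delta$ decrease to zero gives $R_N\ge N^{-\theta-o(1)}$.

\emph{The case $p=q$.}
Take $m=\lceil24\rho\rceil$ and $k=1$.
For fixed $i\ne i'$, call an ordered pair $(a,a')$ a link if $n_a(i)=n_{a'}(i')$.
There are at most $d$ links.
By balance, the two positions in a link are distinct.
Each position occurs in at most two links, so each link shares a position with at most two others.

If $|n_A(i)\cap n_A(i')|>m/2$, then $A$ contains $h=\lceil m/6\rceil$ disjoint links.
For a uniformly chosen set $A$ of size $m$, this has probability at most $d^h(m/d)^{2h}\le p^h$.
Averaging over $A$,
\begin{align*}
\Pr(A\subseteq S_{it}\cap S_{i't})\le p^{3m/2}+p^{m+m/6}\le2p^mN^{-4}.
\end{align*}
Summing over pairs of units, the expected number of crowded sets is at most $F/N^2$.
Markov's inequality gives $\Pr(\mathcal E)\to1$, and Lemma~\ref{lem:lower} gives $\liminf_N R_N\ge c_2>0$.
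\end{proof}

\end{document}
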